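# Guide Size, Search Loss and Solution Length in Random Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-guided Heuristic Search (PHS) accepts long solutions in order to expand few nodes, and its guarantee depends on the quality of its guide. This leaves open how good a guide of a given size can be, what long solutions buy, and whether a policy offers anything that a heuristic does not. We study these questions in uniformly random directed domains with $N$ states and a constant number of actions. The guide is any string of $S$ bits, chosen with full knowledge of the domain, and half of the tasks must be solved within $T$ expansions each. Up to factors $N^{o(1)}$, we prove three laws with matching constructions.

1. For solutions of length $o(\log^2N)$, every algorithm needs $ST\ge N$. This is the relation that Korf conjectured for pattern databases.
2. For $T\le N^{1/2-\Omega(1)}$, every search that stays within depth $L\le T$ needs $STL\ge N$. Levin Tree Search, a special case of PHS, attains this bound when $L\ge\log^3N$.
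3. In the same range of $T$, A\* and Weighted A\* with state pruning need $ST^{3/2}\ge N$, whatever their state-based heuristic and however long their solutions.

In these domains, accepting long solutions therefore saves a polynomial factor, and using a policy in place of A\* saves another.

## 1 Introduction

We consider deterministic single-agent problems in which the search is guided by a learned model. Orseau and Lelis (2021) argued that the quantity to minimize is then the *search loss*, such as the number of expansions, and not the cost of the solution. Their algorithm PHS combines a heuristic function with the policy-guided search of LevinTS (Orseau et al., 2018), and they bound its search loss in terms of the quality of both.

Such a bound does not say whether a good guide fits in the available model. Their Sokoban experiments suggest a trade-off. PHS expands fewer nodes than A\* and Weighted A\* (WA\*) but returns longer solutions, and they note that better results for WA\* were obtained elsewhere with a much larger network and more training.

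For optimal solutions, Korf (1997) conjectured that search time multiplied by the size of a pattern database is about the number of states. The conjecture has experimental support (Holte and Hernádvölgyi, 1999), and Holte (2013) discusses the limits it places on abstraction-based heuristics. But a neural network need not be an abstraction, need not be admissible, and may output a policy.

In this work we allow the guide to be *any* string of $S$ bits, and we determine the trade-off for random directed domains with $N$ states. Up to factors $N^{o(1)}$, the number of expansions needed to solve half of the tasks is as follows.

| Class of searches | Expansions | Attained by |
|---|---|---|
| Any algorithm, solutions of length $o(\log^2N)$ | $N/S$ | A\* |
| A\* or WA\* with state pruning, any length | $(N/S)^{2/3}$ | A\*, inadmissible heuristic |
| Any algorithm that stays within depth $L\ge\log^3N$ | $\max\{N/(SL),\sqrt{N/S}\}$ | LevinTS |
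| Any algorithm, any length | $(N/S)^{1/2}$ | LevinTS |

The last three rows hold when the stated value is at most $N^{1/2-\Omega(1)}$. Thus allowing twice the depth is worth as much as doubling the guide, until the depth reaches the number of expansions $T$. A\* can make this exchange only up to depth about $\sqrt T$.

The lower bounds are the main contribution. Searches from different starts must merge in order to reach one goal. Merging is not by itself unlikely, because large search trees often meet by chance. We show that success forces *many merges onto a few short paths*, which is too unlikely for $S$ bits to arrange.

The results are asymptotic and concern domains without structure. We make no claim about particular puzzles or about reversible domains.

## 2 Notation and Background

Write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The number of actions $b\ge2$ is fixed, hidden constants depend only on $b$, and $N$ is sufficiently large. The notation $\tilde O$ hides powers of $\log N$, and *w.h.p.* means with probability tending to 1.

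A *domain* is a map $\delta:[N]\times[b]\to[N]$, which we draw uniformly at random. A pair $(x,a)$ is an *arc*, with tail $x$ and head $\delta(x,a)$. One state $x^*$ is the goal, and a *task* is a start state.

The nodes of the search tree are the action sequences from the start. A node $n$ has depth $d(n)$ and leads to the state $\mathrm{state}(n)$. Expanding $n$ *reads* the $b$ arcs out of its state and generates its children. The root is expanded first, and any other node only after its parent. The task is solved when a node with state $x^*$ is expanded, and the depth of that node is the length of the solution.

W.h.p. some state is reachable from all states (Grusho, 1973), and all finite distances are at most $D=O(\log N)$ (Addario-Berry et al., 2020, Theorem 1.1).

### 2.1 Background

Best-first search repeatedly extracts a generated node of least value from a queue and expands it. With *state pruning*, it discards the node if its state has already been expanded. A\* uses the value $d(n)+h(\mathrm{state}(n))$. WA\* multiplies $h$ by a weight, and Greedy Best-First Search (GBFS) uses $h$ alone.

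LevinTS uses $(d(n)+1)/\pi(n)$, where $\pi(n)$ is the product of the policy's probabilities along the path to $n$. PHS multiplies this value by a heuristic factor. Without pruning, LevinTS returns a solution $n^*$ of least value after at most $(d(n^*)+1)/\pi(n^*)$ expansions (Orseau et al., 2018; Orseau and Lelis, 2021).

The closest results come from cryptanalysis with preprocessing, which goes back to Hellman (1980). Coretti et al. (2018) proved a law $ST^2\approx N$ for collisions in iterated hash functions, and Corrigan-Gibbs and Kogan (2018) proved one for generic discrete logarithms. The last row of our table is the analogue of those results and could be obtained by their methods.

Akshima et al. (2020) find collisions of length $L$ with probability about $(STL+T^2)/N$, and conjecture that this is optimal. Their conjecture has been proved for constant $L$ (Ghoshal and Komargodski, 2022) and for $ST^2\le N$ (Akshima et al., 2022). The first three rows of our table lie outside both cases, since they have $L=\Omega(\log N)$ and $ST^2\gg N$. We do not settle that conjecture: our problem is to reach a goal, and our bound for general $L$ uses the tree constraint and the depth limit.

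### 2.2 Definition of the Problem

A *guided algorithm* is fixed before $\delta$ is drawn. It receives the goal, the start, and a *guide* $w\in\{0,1\}^S$ with $S\ge1$. It may use random coins and unlimited computation, but it makes at most $T$ expansions and has no other access to $\delta$. For example, the algorithm may contain a network architecture whose weights are $w$.

The *success rate* of $(w,x^*)$ is the probability of solving a uniformly random task. We write $\varepsilon$ for the largest success rate over all guides and goals. It is a function of $\delta$, so an upper bound on $\varepsilon$ covers every training procedure.

## 3 Constructing Small Guides

Our guides are tables. Choose a set of *anchor* states, and follow a fixed shortest-path tree from each anchor to the goal. The *table* lists the goal and every state on these paths, with its distance to the goal and its next action. This takes $O(\log^2N)$ bits per anchor.

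Suppose that each search in a collection of at most $N$ searches visits at least $q$ distinct states of a set $W$. Then

$$O\big(1+|W|\log N/q\big)\tag{1}$$

anchors suffice for every search to visit one. Indeed, $m$ uniform samples from $W$ miss a given search with probability at most $e^{-mq/|W|}$.

The aim is therefore to steer all searches into a small set $W$ before the table is used. As in the chain constructions of Hellman (1980) and Akshima et al. (2020), long paths do this because they coalesce. The next lemma is a version of a classical estimate for random mappings (Flajolet and Odlyzko, 1989).

**Lemma 1 (Coalescence).** Fix a set $E$ of at most $N$ arcs and an integer $\ell\ge1$. Let $W$ be the set of states $x$ such that, using only arcs of $E$, the distance from some state to $x$ is exactly $\ell$. Then $\mathbb E|W|\le4N/\ell$.

*Proof.* Explore backward from $x$ in breadth-first order, processing only states at distance less than $\ell$. Processing a state reveals which arcs of $E$ with an undiscovered tail point to it. Those tails become discovered.

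Suppose $j$ states were processed before the current one. At least $j$ states other than $x$ have been discovered, and each is the tail of an arc of $E$. So at most $N-j$ arcs are examined, and each points to the current state independently with probability $1/(N-j)$. If any arc is examined, then $N-j\ge2$. Hence the number $Z$ of new states satisfies
$$\mathbb E(1-u)^Z\ge(1-u/2)^2\qquad\text{for all }u\in[0,1].$$

Let $\rho_0=1$ and $1-\rho_{i+1}=(1-\rho_i/2)^2$. Then $1/\rho_{i+1}\ge1/\rho_i+1/4$, so $\rho_\ell\le4/\ell$. Give each discovered but unprocessed state at distance $i$ the factor $1-\rho_{\ell-i}$. The product of these factors is a submartingale. It starts at $1-\rho_\ell$ and ends as the indicator of $x\notin W$. Thus $\Pr(x\in W)\le\rho_\ell$. ∎

**Theorem 2 (Upper bounds).** Each of the following holds w.h.p., for every goal that is reachable from all states. The policy and the heuristics depend only on the guide and the current state.

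(a) If $\log^2N\le T\le N$, then A\* with state pruning and $\tilde O(N/T)$ bits solves every task within $T$ expansions, with length at most $2D$.

(b) If $T\le\sqrt N/\log N$ and $\log^3N\le L\le\sqrt T/\log N$, then A\* with state pruning and $\tilde O(N/(TL))$ bits solves a $1-o(1)$ fraction of the tasks within $T$ expansions, with length at most $L$.

(c) If $T\le\sqrt N/\log N$ and $\log^3N\le L\le T/\log^2N$, then the conclusion of (b) holds for LevinTS without pruning.

*Proof.* For (a) and (b), we start from a base heuristic $h_0\ge0$ that does not depend on $\delta$. Set $h(x)=2N\,\mathrm{dist}(x,x^*)$ on the table and $h(x)=2N(D+1)+h_0(x)$ elsewhere. A\* behaves as it would with $h_0$ until it generates a table state. Since depths are at most $N$, it then follows the table and finishes within $D+1$ more expansions.

**(a)** Take $h_0=0$, which gives breadth-first search. Its first $\lfloor T/2\rfloor$ expansions either include the goal or visit distinct states at depth at most $D$. Apply (1) with $W=[N]$.

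For (b) and (c), we analyze a tree whose nodes have independent uniform states. It agrees with the real search tree until a state repeats. We inspect $O(T)$ nodes, so a repeat has probability $O(T^2/N)=o(1)$. By Markov's inequality, a property that holds w.h.p. for a random start then holds w.h.p. for a $1-o(1)$ fraction of the starts. Likewise, Lemma 1 gives $|W|\le N\log N/\ell$ w.h.p.

**(b)** Let $\ell=\lfloor L/4\rfloor$, and let $j$ be maximal with $10\ell b^j\le T$. Then $b^j/\ell\to\infty$. Call the states $x\le N/b$ *open*, and let $E$ be the set of arcs out of open states. Set $h_0=0$ on open states and $h_0=2\ell$ elsewhere.

Before any node of value above $j+2\ell$, the base search expands all nodes of depth at most $j$, and the descendants of the depth-$j$ nodes along open states for $2\ell$ further generations. These descendants form $b^j$ independent branching processes, with offspring mean in $[1-b/N,1]$ and variance at most 1.

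Generation $g$ of one process has second moment at most $1+g$. So its total size over $2\ell$ generations has second moment $O(\ell^3)$. By Chebyshev's inequality, with probability $1-O(\ell/b^j)$:

- at most $6\ell b^j\le0.6T$ nodes are expanded in this phase;
- at least $\ell b^j/4=\Omega(T)$ of them lie in generations $\ell+1,\dots,2\ell$.

Each of the latter ends an $E$-path of length $\ell$. A shorter $E$-path between the same states would also have been generated and would cause a repeat. So these states belong to $W$, and (1) gives $\tilde O(N/(TL))$ anchors. The solution has length at most $j+2\ell+1+D\le L$.

**(c)** Let $\ell=\lfloor L/(c\log^2N)\rfloor$ for a large constant $c$, and let $j$ be maximal with $(L+1)b^j\le T$. Then $b^j\to\infty$. Call the states $x\le N/\ell$ *forks*. The base policy is uniform at forks and takes action 1 elsewhere. Let $E$ be the set of arcs of action 1.

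The nodes of base probability at least $b^{-j}$ form fewer than $2b^j$ chains, each ending at a fork. Their lengths are independent and geometric, with mean between $\ell$ and $2\ell$. By Chebyshev's inequality, w.h.p. they contain at most $8\ell b^j$ nodes, and at least $b^j/32$ of them contain $2\ell$ nodes or more. Each such chain contributes $\ell$ states of $W$. We apply (1) with $q=\Omega(T/\log^2N)$ and obtain $\tilde O(N/(TL))$ anchors.

The final policy takes the stored action at table states and follows the base policy elsewhere. For a $1-o(1)$ fraction of the starts, there is now a solution of probability at least $b^{-j}\ge1/T$.

It remains to bound lengths. Except with probability $N(1-\frac1{2\ell})^{4\ell\ln N}\le1/N$, no $E$-path consists of $\lceil4\ell\ln N\rceil+1$ distinct non-fork states. A solution of probability at least $1/T$ passes at most $\log_bT$ forks before it enters the table. Between forks it cannot repeat a state, since it would then cycle forever. Its length is therefore $O(\ell\log^2N)$, which is at most $L$ for $c$ large.

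Some solution thus has value at most $(L+1)b^j\le T$. LevinTS stops within $T$ expansions, and the solution it returns has probability at least $1/T$, hence length at most $L$. ∎

**Example 3.** Take $S=N^{2/5}$ and ignore logarithms. Part (a) uses $N^{3/5}$ expansions and returns short solutions. Part (b) uses $N^{2/5}$ expansions with length up to $N^{1/5}$. Part (c) uses $N^{3/10}$ expansions with length up to $N^{3/10}$. Neither base guide knows anything about the goal. They help only by making different searches visit the same states.

## 4 Lower Bounds

We first pass from one task to many, as Akshima et al. (2020) do. Draw a *test set* of $k$ independent tasks, each with its own coins. If a guide has success rate at least $M/k$ for an integer $M$, then it solves at least $M$ of them with probability at least $1/2$, because a binomial variable with integer mean has that mean as a median. Hence

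$$\Pr\big(\varepsilon\ge M/k\big)\le2\Pr\big(\text{some }(w,x^*)\text{ solves }M\text{ test tasks}\big).\tag{2}$$

From now on the coins are fixed. We regard the start of each task as the head of a *start arc*, whose tail is a dummy vertex belonging to that task. The heads of all arcs are then independent and uniform. The *run* of the algorithm on a task reads at most $Q=bT+1$ arcs.

Given a length $L\ge1$ and a parameter $y$, we always take

$$k=\Big\lfloor\frac N{2^y\,Q\,(L+2)}\Big\rfloor.\tag{3}$$

When $k=0$ the bounds below exceed 1, so we assume $k\ge1$.

**Lemma 4 (Hits).** Reveal at most $A$ arcs adaptively. Before each, choose a target set of at most $Z$ states. The probability that at least $Y$ heads fall in their target sets is at most $\big(eAZ/(NY)\big)^Y$.

*Proof.* Assume the ratio is at most 1. A union bound over the positions of $\lceil Y\rceil$ hits gives $\binom A{\lceil Y\rceil}(Z/N)^{\lceil Y\rceil}$, which is at most the stated bound. ∎

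**Lemma 5 (Branching).** In a finite rooted tree, let the *side count* of a leaf be the sum, over its proper ancestors, of the number of children minus one. At most $2^y$ leaves have side count at most $y$.

*Proof.* Descend from the root by choosing children uniformly. Since $c\le2^{c-1}$ for integers $c\ge1$, each such leaf is reached with probability at least $2^{-y}$. ∎

### 4.1 Short Solutions

**Theorem 6 (Korf's law).** Fix any guided algorithm, and count only solutions of length at most $L$. With probability at least $1-2/N$,
$$\varepsilon\le\frac{ST}N\,2^{O(\sqrt{L+\log N})}.$$

*Proof.* Let $y=\big\lceil\sqrt{\log(2N^3b^{L+1})}\big\rceil$, $Y=Sy$ and $M=S+2^yY$. Suppose that $(w,x^*)$ solves $M$ test tasks.

Consider the graph of all arcs read by the runs, and choose in it a shortest-path tree toward $x^*$. Keep the paths from the dummy vertices of the $M$ solved tasks. This gives a tree rooted at $x^*$ with $M$ leaves, in which each path uses at most $L$ actions.

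We grow a subtree $P$, starting from $\{x^*\}$. A *border arc* is an arc of the tree that is outside $P$ and has its head in $P$. Suppose that $P$ contains fewer than $S$ dummy vertices and has fewer than $Y$ border arcs. More than $2^yY$ leaves remain, so the subtree behind some border arc has more than $2^y$ leaves. By Lemma 5, one of them has side count at least $y+1$ in that subtree. Adding its path to $P$ removes one border arc and creates at least $y+1$. After at most $S$ additions, there are therefore at least $Y$ border arcs.

Each added path is specified by a task and an action sequence. So $w$, $x^*$ and the paths can be specified in at most $2^SN(kb^{L+1})^S$ ways. Fix one specification and reveal its paths first. Together with $x^*$, they contain at most $S(L+2)$ states. Then reveal all the runs. Every border arc is newly revealed and hits one of these states. By Lemma 4 and (3), $Y$ hits have probability at most
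$$\Big(\frac{e\,kQ\,S(L+2)}{N\,Sy}\Big)^{Sy}\le2^{-Sy^2}.$$
The union bound gives at most $(2N^2b^{L+1}2^{-y^2})^S\le1/N$. By (2), $\varepsilon<M/k$ with probability at least $1-2/N$. Finally $M/k\le ST\,2^{O(y)}/N$, since $L\le y^2$. ∎

The factor in Theorem 6 is $N^{o(1)}$ when $L=o(\log^2N)$. Since $D=O(\log N)$, this covers every optimal algorithm, and every algorithm whose solutions are within a factor $o(\log N)$ of optimal.

### 4.2 Longer Solutions

The previous proof pays about $L$ bits to name a path, which is too much for large $L$. We would prefer to let a run find the path for us. But that run may read the very arcs whose heads we want to count as unlikely. We therefore stop the runs early, so that no state is shared by many of them.

Say that a state is *ahead of* a set $C$ in a list if it occurs in the list before any member of $C$ does. In particular, it is not in $C$. The next lemma is a form of the approximately stable committee theorem of Jiang et al. (2020), with lists as voters and states as candidates. Our proof follows their iterative scheme and the lottery argument of Cheng et al. (2019).

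**Lemma 7 (Checkpoints).** Given $M$ lists of distinct states and an integer $K\ge1$, there is a set $C$ of at most $3K$ states such that every state is ahead of $C$ in at most $8M/K$ lists.

*Proof.* Consider $M'$ lists and an integer $j\ge0$. Draw $x$ and $j$ further states independently from any one distribution, and let $B$ be the set of the further states. By symmetry, $x$ is ahead of $B$ in a given list with probability at most $1/(j+1)$. The minimax theorem thus gives a random set $B$ of size at most $j$ such that *every* state is ahead of $B$ in at most $M'/(j+1)$ lists in expectation.

The *front* of a list consists of its entries that are ahead of $B$ with probability above $1/2$. It is a prefix of the list, and each state lies in at most $2M'/(j+1)$ fronts. A list is *settled* if all its entries ahead of $B$ are in its front. This has probability at least $1/2$, as we see from the first entry outside the front. So some value of $B$ settles at least half of the lists.

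In round $i=0,1,\dots$, apply this to the at most $M/2^i$ unsettled lists, with $j=\lfloor K(2/3)^i\rfloor$. Let $C$ be the union of the chosen sets. Then $|C|\le3K$, and each state is ahead of $C$ in at most $\frac{2M}K\sum_{i\ge0}(3/4)^i=8M/K$ lists. ∎

For the rest of the paper, let
$$y=\lceil64\sqrt{\log N}\rceil,\quad K=128S,\quad\Delta=\lceil\log N\rceil,\quad M=8K\Delta2^y,\quad r=8M/K.$$
We assume $Q^2\le N/2^y$, since otherwise the theorems below are trivial.

Given $w$, $x^*$ and a set $C$ containing $x^*$, the *cut run* of a task stops just before it would expand a node that has its state in $C$ or has depth $L+1$. Its *trail* is the path from the dummy vertex to that node, with loops erased. The trail is empty if the run ends without meeting such a node. The *inner states* of a trail are its states other than the last. There are at most $L+1$ of them, and the cut run has expanded them all.

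A *configuration* is a tuple $(w,x^*,C,J)$ such that:

- $J$ is a set of $M$ test tasks solved by $(w,x^*)$;
- $x^*\in C$ and $|C|\le4K$;
- every state is expanded by at most $r$ cut runs of $J$.

Every arc is then read by at most $r$ cut runs of $J$. If $(w,x^*)$ solves $M$ test tasks, a configuration exists. To obtain it, list the states of each run in order of first expansion, apply Lemma 7, and add $x^*$ to $C$.

In a configuration, a *side arc* of task $i$ is an arc that is read by some cut run of $J$, enters an inner state of trail $i$, and is not on that trail. Task $i$ has two kinds of *incidents*:

- a *foreign arc* is a side arc that cut run $i$ does not read;
- a *repeat* is an arc read by cut run $i$ whose head equals that of a different arc it read earlier.

A task has at least as many incidents as side arcs. Indeed, if its cut run reads $c$ side arcs into one inner state, it also reads the trail's arc into that state, which gives $c$ repeats. A task is *quiet* if it has fewer than $y$ incidents.

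**Lemma 8 (Most tasks are quiet).** With probability at least $1-1/N$, more than $3M/4$ tasks of $J$ are quiet in every configuration.

*Proof.* Suppose that at least $M/4$ tasks of a configuration are not quiet, and select $y$ incidents for each. Draw $S$ of these tasks independently and uniformly. An incident of one draw is *spoiled* if the cut run of another draw reads that arc or, for a foreign arc, expands its head. This has probability at most
$$S\cdot\frac{2r}{M/4}=\frac12.$$
So some tuple $I$ of $S$ tasks has at least $Sy/2$ unspoiled incidents.

These incidents are distinct arcs. An unspoiled repeat is read by exactly one draw, and an unspoiled foreign arc by none. Unspoiled foreign arcs of different draws have different heads, since each draw expands its own inner states. At least $Sy/4$ of the incidents are of the same kind.

Now fix $(w,x^*,C,I)$ in advance. There are at most $2^SN\cdot N^{4K}k^S\le N^{5K}$ choices. Reveal the arcs in two phases.

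1. Reveal the cut runs of $I$ one after another. The target set is the set of heads already read by the current run. Each unspoiled repeat is a newly revealed hit, with $A=SQ$ and $Z=Q$.
2. Reveal the cut runs of all other test tasks. The target set consists of the inner states of the trails of $I$, which are now known. Each unspoiled foreign arc is a newly revealed hit, with $A=kQ$ and $Z=S(L+1)$.

In both phases $AZ/N\le S2^{-y}$. By Lemma 4, the probability that some phase has $Sy/4$ hits is at most $2\cdot2^{-Sy^2/4}\le2N^{-8K}$. This event does not depend on $J$, so a union bound over the $N^{5K}$ choices completes the proof. ∎

**Lemma 9 (Success requires depth).** With probability at least $1-2/N$, every configuration has at least $M/4$ quiet tasks whose cut runs stop at depth $L+1$.

*Proof.* There are at most $(b+1)N$ arcs, including start arcs. By Lemma 4, all in-degrees are at most $\Delta$, except with probability $N(e(b+1)/\Delta)^\Delta\le1/N$. Assume this and the conclusion of Lemma 8.

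Group the trails of $J$ that end in $C$ by their last arc. There are at most $4K\Delta$ groups. In each group, form the tree whose vertices are the nonempty suffixes of the trails, where a child extends its parent backward by one arc. Its leaves are the complete trails, which are distinct because their start arcs are.

Every unit of the side count of a leaf gives a side arc of that task. These arcs are distinct because the trail has no loops. By Lemma 5, each group has at most $2^y$ quiet tasks. So at most $4K\Delta2^y=M/2$ quiet tasks stop in $C$. Every task of $J$ is solved, so the other quiet tasks stop at depth $L+1$. ∎

**Theorem 10 (Size, search and depth).** Fix any guided algorithm that expands only nodes of depth at most $L$. With probability at least $1-4/N$,
$$\varepsilon\le\frac{STL+T^2}N\,2^{O(\sqrt{\log N})}.$$

*Proof.* No cut run stops at depth $L+1$. On the event of Lemma 9 there is thus no configuration, and no guide solves $M$ test tasks. Apply (2) and (3). ∎

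Taking $L=T$ covers every guided algorithm.

Theorem 10 also covers solutions of length at most $L$ for LevinTS and PHS without a depth limit, when they use no pruning and break ties by a fixed order on nodes. The value of a node then depends only on the guide and on its own path. Deleting the nodes deeper than $L$ leaves the order of the other expansions unchanged, so it cannot delay such a solution.

### 4.3 Heuristics Without a Policy

A *heuristic search* is a best-first search with state pruning whose values have the form $F(d(n),\mathrm{state}(n))$. The real-valued function $F$ may depend arbitrarily on the guide and the goal, but must be strictly increasing in the depth. Ties may be broken in any way.

This includes A\* and WA\* with any state-based heuristic. It includes GBFS when distinct states have distinct heuristic values, since adding a tiny multiple of the depth then leaves the sequence of expanded states unchanged. It does not include GBFS with depth-first tie-breaking on plateaus, where the tie-breaking rule can itself act as a policy.

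In this subsection, let $\ell=\lceil\sqrt T\log^2N\rceil$ and $L=\ell\lceil\log N\rceil^2$. The next lemma says that a heuristic search is very unlikely to reach this depth through unrevealed states. It is proved in Appendix A.

**Lemma 11 (Heuristic searches are shallow).** Fix a heuristic search, $w$, $x^*$ and $C$. Condition on the arcs out of a set $U$ of at most $kT$ states. For a new task, the following three events occur together with probability at most $\exp(-\Omega(\log^2N))$: its cut run stops at depth $L+1$, it has fewer than $y$ repeats, and its inner states avoid $U$.

**Theorem 12 (Heuristic lower bound).** Fix any heuristic search, with no limit on depth or solution length. With probability $1-O(1/N)$,
$$\varepsilon\le\frac{ST^{3/2}+T^2}N\,2^{O(\sqrt{\log N})}.$$

*Proof.* Suppose that the event of Lemma 9 holds and that a configuration exists. Consider its quiet tasks that stop at depth $L+1$. Draw an edge from $i$ to $j\ne i$ if cut run $j$ expands an inner state of trail $i$.

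Consider the first such expansion of run $j$. It is reached through the start arc of $j$ or through an arc whose tail is not an inner state of trail $i$. In both cases this is a side arc of $i$. There are fewer than $y$ side arcs, each read by at most $r$ cut runs, so out-degrees are at most $yr$. The graph therefore has an independent set of size at least
$$\frac{M/4}{2yr+1}\ge\frac K{96y}.$$
Choose a tuple $I$ of $m=\lceil K/(96y)\rceil$ distinct tasks from it.

There are at most $N^{5K}$ choices of $(w,x^*,C,I)$. Fix one, and reveal the cut runs of $I$ in order. Each must satisfy the three events of Lemma 11, where $U$ is the set of states expanded by the earlier ones. The probability that all do is at most
$$\exp\big(-\Omega(m\log^2N)\big)=\exp\big(-\Omega(K\log^{3/2}N)\big).$$
This is at most $1/N$ after the union bound. So a configuration exists with probability at most $3/N$. Apply (2) and (3) with $L=\tilde O(\sqrt T)$. ∎

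We can now compare the classes. The *exponent* of a class is the infimum of the $\tau$ such that some algorithm in it, with $T=\lfloor N^\tau\rfloor$, has $\varepsilon\ge1/2$ w.h.p.

**Corollary 13 (Exponents).** Let $S=\lfloor N^\sigma\rfloor$ with $0<\sigma<1$. In random domains, the exponent is:

- $1-\sigma$ for solutions of length at most $L$, where $2D\le L=o(\log^2N)$;
- $2(1-\sigma)/3$ for heuristic searches, if $\sigma>1/4$;
- $\max\{1-\sigma-\lambda,(1-\sigma)/2\}$ for searches within depth $N^\lambda$, if $\lambda>0$ and $\sigma+\lambda>1/2$;
- $(1-\sigma)/2$ for all guided algorithms, and also for LevinTS alone.

*Proof.* The lower bounds are Theorems 6, 12 and 10. The conditions on $\sigma$ and $\lambda$ put the last three exponents below $1/2$, where the term $T^2/N$ is negligible. The upper bounds follow from Theorem 2 with the largest permitted $L$. For the third item, LevinTS discards the nodes beyond the depth limit. ∎

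## 5 Conclusion

We related the size of a guide to the search loss it can achieve in random directed domains. For short solutions, no representation beats Korf's law by a polynomial factor. Below $\sqrt N$ expansions, depth can be exchanged for guide size. LevinTS, and hence PHS, makes this exchange at the optimal rate up to depth about $T$, whereas A\* and WA\* with state pruning stop gaining at depth about $\sqrt T$. In these domains, adding a heuristic to the best policy does not improve the exponent.

Three questions remain open. The first is whether the same laws hold in random reversible domains, where a search can see incoming arcs. The second is whether the term $T^2/N$ can be removed from Theorems 10 and 12. The third is whether Theorem 10 extends to arbitrary algorithms that explore deeply but return a solution of length at most $L$.

## Appendix A: Proof of Lemma 11

On independent states, GBFS is invasion percolation on a tree, which is known to behave like a critical branching process (Angel et al., 2008). We need a tail bound that also allows values to depend on depth and states to repeat, so we argue directly. A deep path needs many states of low value, but the search must then also expand the low-valued side branches of that path.

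Assume $L<T$, since otherwise depth $L+1$ cannot be reached. Let $\alpha=1/(64\sqrt T)$. For each depth $t$, rank the states from 1 to $N$ by $F(t,\cdot)$, breaking ties by label.

**Step 1: a stretch with a nearly constant threshold.** Suppose the three events occur, and let $n_0,\dots,n_{L+1}$ be the path to the stopping node. Its states are distinct because of pruning. Define
$$\theta_t=\max_{t\le s\le L+1}F(s,\mathrm{state}(n_s)),\qquad p_t=\frac{|\{x:F(t,x)\le\theta_t\}|}N.$$
Both sequences are non-increasing, and the state of $n_t$ has rank at most $p_tN$ at depth $t$.

Round $\ln(bp_t)+\alpha$ up to the nearest element $v_t$ of $\{0\}\cup\{\alpha(4/3)^i:i\ge0\}$. The sequence $v_t$ is non-increasing and takes $O(\log N)$ values.

Call a node generated by the cut run a *twin* if another generated node has the same state. With pruning, each arc generates at most one node, so there are fewer than $2y$ twins. Since $L=\ell\lceil\log N\rceil^2$, there is an interval $[d,d']\subseteq[0,L]$ with $d'=d+2\ell$ on which $v_t$ is a constant $v$ and which contains the depth of no twin. Let
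$$p^+=e^{v-\alpha}/b,\qquad p^-=e^{3v/4-2\alpha}/b.$$
On this interval $p_t\le p^+$. If $v>0$, then also $p_t\ge p^-$.

Suppose $v>0$, and call a state *low* at depth $t$ if its rank is at most $p^-N$. For $t<d'$, strict monotonicity gives
$$\{x:F(t,x)<\theta_{d'}\}\supseteq\{x:F(d',x)\le\theta_{d'}\}.$$
The right side has at least $p^-N$ elements, so every state that is low at depth $t$ has value below $\theta_{d'}$.

The cut run extracts a path node of value $\theta_{d'}$ at depth at least $d'$. At that moment the queue holds no node of smaller value. Consider any node obtained by leaving the path at one of $n_d,\dots,n_{d+\ell-1}$ and taking at most $\ell$ steps, all to low states. Its depth lies in $[d,d')$, so it is not a twin and cannot be pruned. By induction along its branch, it has already been expanded. These nodes therefore have at most $T$ states in total.

We have obtained a *witness*: a state $x_0$, a depth $d$, a value $v$ and a sequence of $\ell$ actions with the following properties.

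1. The actions lead through distinct states $x_0,\dots,x_\ell$ outside $U$, and $x_i$ has rank at most $p^+N$ at depth $d+i$.
2. If $v>0$, then $p^-\le1$, and the low side branches of length at most $\ell$ from $x_0,\dots,x_{\ell-1}$ reach at most $T$ states.

**Step 2: the probability of a fixed witness.** The first property has probability at most $(p^+)^\ell$.

Suppose $v>0$, and condition on the path. From each of its $(b-1)\ell$ unused outgoing arcs, grow a tree of at most $\ell$ levels, one arc at a time. Accept a head if it is low, outside $U$, off the path and not previously accepted. While at most $T$ states have been accepted, each acceptance has conditional probability at least
$$p^--\frac{|U|+2T+1}N\ge p^--\frac\alpha{4b}\ge p:=\frac{e^{3v/4-3\alpha}}b.$$
The first inequality uses $|U|\le kT$, (3) and $L\ge\sqrt T$. We may therefore compare with $(b-1)\ell$ independent trees in which each arc is accepted with probability exactly $p$.

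Let $z=1-256\alpha^2=1-1/(16T)$. Let $1-u_j$ be the expectation of $z^{\text{size}}$ for one such tree of $j$ levels. Then
$$u_0=0,\qquad u_{j+1}=\Phi(u_j),\qquad\Phi(u)=p\big(1-z(1-u)^b\big).$$
By Markov's inequality, the second property has conditional probability at most
$$z^{-T}(1-u_\ell)^{(b-1)\ell}\le2(1-u_\ell)^{(b-1)\ell}.\tag{4}$$

**Step 3: a lower bound on $u_\ell$.** Define $u^*$ by $(1-u^*)^{b-1}=e^{-v}$. The AM–GM inequality gives $1-(1-u)^b\ge bu(1-u)^{(b-1)/2}$. Hence
$$\frac{\Phi(u^*)}{u^*}\ge e^{v/4-3\alpha}+\frac{256\alpha^2\,p\,(1-u^*)^b}{u^*}.$$
If $v\ge16\alpha$, the first term is at least $1+\alpha$. Otherwise $u^*\le32\alpha/b$, $(1-u^*)^b\ge e^{-32\alpha}$ and $p\ge e^{-3\alpha}/b$. The second term is then at least $8\alpha e^{-35\alpha}\ge4\alpha$, and the first is at least $1-3\alpha$. In both cases $\Phi(u^*)\ge(1+\alpha)u^*$.

The function $\Phi$ is increasing and concave, with $\Phi(0)\ge0$. So $\Phi(u)\ge\min\{(1+\alpha)u,u^*\}$ on $[0,1]$. Also $u_1\ge1/(32bT)$ and $(1+\alpha)^{\ell-1}\ge32bT$. It follows that $u_\ell\ge u^*$, and (4) is at most $2e^{-v\ell}$. For $v=0$ this bound on the second property is trivial.

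**Step 4: the union bound.** Summing over the action sequences gives at most
$$b^\ell(p^+)^\ell\cdot2e^{-v\ell}=2e^{-\alpha\ell}.$$
There are $O(N^3)$ choices of $(x_0,d,v)$, and $\alpha\ell\ge\log^2N/64$. The probability that a witness exists is thus at most $\exp(-\Omega(\log^2N))$. ∎
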